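\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\title{Manifold Learning:\\ Entropy Is the Only Normalization Without a Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which normalizations allow Laplacian Eigenmaps and Diffusion Maps to recover the coordinates of a manifold. We work with the large-sample cost and allow any constraint or penalty that depends only on the distribution of the output, with no regularity assumption. We prove that a normalization that recovers every smooth convex domain up to an affine map reduces to a function of a R\'enyi entropy, whose order is dictated by the neighborhood graph. For $K$-nearest-neighbor graphs with unit weights, no normalization succeeds. We then show that normalization by Shannon entropy withstands Gaussian noise of fixed variance. On flat manifolds it returns the exact projection, at every noise level and aspect ratio. On curved manifolds its local error is of the order of the noise, with a constant that does not depend on the aspect ratio. Finally, we prove that a finite-sample algorithm converges to these solutions.
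\end{abstract}

\section{Introduction}

High-dimensional observations often depend on only a few parameters, and manifold-learning algorithms try to recover these parameters. Laplacian Eigenmaps (LEM; Belkin and Niyogi, 2003) and Diffusion Maps (DFM; Coifman and Lafon, 2006) do so by keeping neighboring points close together. A constant output would do this perfectly, so the output has to be normalized. The usual choice is to fix its covariance.

Goldberg, Zakai, Kushnir and Ritov (2008) showed that this choice has a price. On a strip of aspect ratio greater than $2$, a curve costs less than the true coordinates. They argued that noise causes the same failure in several related algorithms, and they asked whether such algorithms can be modified so that they converge, tolerate noise and remain cheap. The question behind their analysis is whether the failure is due to the covariance constraint or to normalization as such.

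Later papers have mostly worked around the failure, now called the repeated eigendirection problem (Meil\u{a} and Zhang, 2023). Some select among the eigenvectors (Chen and Meil\u{a}, 2019), and others compute the coordinates one at a time (Gerber et al., 2007; Blau and Michaeli, 2017; Ting and Jordan, 2020). Stochastic Neighbor Embedding (SNE; Hinton and Roweis, 2002) replaces the constraint by a repulsive penalty (Carreira-Perpi\~n\'an, 2010). Murray and Pickarski (2024) and Calder et al.\ (2026) derived large-sample costs for such methods. Maximizing the entropy of the output is an old idea (Bell and Sejnowski, 1995), and information-theoretic objectives have been linked to isometry (Sun, 2018; Kato et al., 2020). The closest result to ours is that of Klindt et al.\ (2026). They fix a Gaussian or covariance constraint and show that, in their model, it gives linear recovery exactly when the parameters are Gaussian.

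In this paper we ask the reverse question. We require recovery for every distribution of the parameters and solve for the normalization. Section~\ref{sec:algo} describes the algorithms and Section~\ref{sec:quality} defines success. Section~\ref{sec:strip} shows that strengthening the covariance constraint does not prevent the collapse of a strip. Section~\ref{sec:general} treats arbitrary normalizations, Section~\ref{sec:noise} treats noise, and Section~\ref{sec:asym} treats convergence. Concluding remarks are in Section~\ref{sec:conc}, and the longer proofs are in the Appendix.

There are two main results. First, entropy is the only normalization that succeeds (Theorem~\ref{thm:main}), and this remains approximately true when success is approximate. Second, the entropy normalization continues to succeed under noise that does not tend to zero, however long the manifold is (Theorems~\ref{thm:flat} and~\ref{thm:curved}).

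\section{Description of the algorithms}\label{sec:algo}

Let the parameters have density $p$ on a domain $\Omega\subset\R^d$, $d\ge2$, and let the input be their image under an isometric embedding $\psi:\Omega\to\R^D$. LEM and DFM minimize $\sum_{i,j}w_{ij}|y_i-y_j|^2$, where the weights $w_{ij}$ join neighboring points. Scale the weights so that the true coordinates cost $d$. As the sample grows and the neighborhoods shrink, the cost of a map $f:\Omega\to\R^d$ becomes
\begin{equation}\label{eq:cost}
\Phi_p(f)=\int_\Omega\norm{\nabla f}^2\,\nu_p\,,\qquad \nu_p=\frac{p^m}{\int_\Omega p^m}\,,
\end{equation}
where $\norm{\cdot}$ is the Frobenius norm. We take Eq.~\ref{eq:cost}, for $f\in H^1(\Omega;\R^d)$, as the definition of the cost. The real exponent $m$ depends on the graph (Coifman and Lafon, 2006; Ting et al., 2010):
\begin{itemize}
\item $r$-ball neighborhoods with unit weights give $m=2$, and averaging over each $r$-ball gives $m=1$.
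\item The DFM weights with density exponent $\beta$ give $m=2-2\beta$.
\item $K$ nearest neighbors with unit weights give $m=1-2/d$.
\end{itemize}

Write $f_\#p$ for the law of $f$ under $p$. A \emph{normalization} is any function $R$ from laws on $\R^d$ to $(-\infty,\infty]$. Put
\[
V(p)=\inf_f\,\{\Phi_p(f)+R(f_\#p)\}\,.
\]
An \emph{output} is a map that attains a finite $V(p)$. We call $R$ a \emph{constraint} if it takes only the values $0$ and $\infty$, and we then call the laws and maps with $R=0$ \emph{admissible}. The definition covers covariance constraints, prescribed output distributions, independence of the coordinates and repulsive penalties. For graphs of fixed bandwidth, one often weights the output points by their degrees. That variant is the case $m=1$, with $p$ replaced by $\nu_p$.

The R\'enyi entropy of a density $q$ is
\[
h_m(q)=\frac1{1-m}\log\int_{q>0}q^m\quad(m\ne1),\qquad h_1(q)=h(q)=-\int q\log q\,.
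\]
For a law without a density we set $h_m=-\infty$. A dilation by the factor $a$ adds $d\log a$ to $h_m$.

\section{Embedding quality}\label{sec:quality}

Goldberg et al.\ (2008) observed that a normalized output need not preserve distances, and proposed to ask only for recovery up to an affine map. We adopt this criterion. Let $\cP$ be the class of densities that are smooth and positive on a compact convex domain with smooth, positively curved boundary, and zero outside it. We call a normalization \emph{free} if every $p\in\cP$ has an output and all of its outputs are non-singular affine maps.

A \emph{rigid motion} may include a reflection. A \emph{similarity} of scale $a>0$ is a rigid motion multiplied by $a$. Its cost is $da^2$.

\section{Analysis of the strip}\label{sec:strip}

The competing embedding of Goldberg et al.\ (2008) is a curve. One might therefore hope to exclude it by a stronger constraint, for example by requiring the output to be uniform on a square. This does not help.

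\begin{thm}\label{thm:strip}
Let $p$ be uniform on $[0,L]\times[0,1]^{d-1}$, $L\ge1$. Consider any constraint that admits an affine image of $p$ and admits only laws with covariance $I$. The affine map costs more than $12(d-1)$, while some admissible map costs at most $C_dL^{-2/d}$. Every output $f$ has total variance $d$ and satisfies
\[
\E\big|f-\E[f\mid x_1]\big|^2\le C_dL^{-2/d}\,.
\]
\end{thm}

\begin{proof}
The admissible affine map costs $12(d-1+L^{-2})$, and its image is uniform on a cube of side $\sqrt{12}$. It thus suffices to map $p$ cheaply onto the uniform law on $[0,1]^d$. Let $\tau(t)=2\dist(t,\mathbb Z)$ and $n=\lceil L^{1/d}\rceil$, and set
\[
z_1=\tau(n^{d-1}x_1/L),\qquad z_j=\tau(n^{d-j}x_1/L+x_j/n),\quad j=2,\dots,d\,.
\]
Every partial derivative is at most $2^dL^{-1/d}$ in absolute value.

Let $u_j$ be the fractional part of $n^{d-j}x_1/L$. Then $u_j=(c_j+u_{j-1})/n$ for $j\ge2$, where the $c_j$ are base-$n$ digits of $x_1/L$. The variables $u_1,c_2,\dots,c_d,x_2,\dots,x_d$ are independent and uniform. Hence $(c_j+x_j)/n$ is uniform on $[0,1]$ and independent of $(u_{j-1},z_1,\dots,z_{j-1})$. Since $z_j=\tau((c_j+x_j)/n+u_{j-1}/n)$, the $z_j$ are independent and uniform on $[0,1]$. The last claim follows from the Poincar\'e inequality on the cross-sections $[0,1]^{d-1}$.
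\end{proof}

Even an output that fills a cube uniformly is therefore almost a function of the first coordinate alone.

\section{Analysis for general normalizations}\label{sec:general}

\subsection{Characterization of the free normalizations}

The main result of this section describes all free normalizations.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $m\in\R$.
\begin{enumerate}
\item[(i)] If $m>1-2/d$, the constraint $h_m\ge h_0$ is free for every $h_0\in\R$. Its outputs are exactly the similarities whose law has entropy $h_0$.
\item[(ii)] Let $R$ be any free normalization. Then all of its outputs on $\cP$ are similarities, and there is a function $\rho$ such that
\[
R(q)\ge\rho(h_m(q))\qquad\text{for all }q\in\cP\,,
\]
with equality whenever $q$ is the law of such an output. Each of these outputs is also an output of the normalization $\rho\circ h_m$. If $R$ is a constraint, these outputs all have the same entropy $h_0$, and every admissible $q\in\cP$ satisfies $h_m(q)\ge h_0$.
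\item[(iii)] If $m\le1-2/d$, no normalization is free.
\end{enumerate}
\end{thm}

For the proof, see Appendices~\ref{app:suff} and~\ref{app:nec}. Part~(i) is the easy direction. It rests on the inequality of arithmetic and geometric means, and it is related to a Dirichlet-energy argument of Klindt et al.\ (2026) for Gaussian laws.

The content of the theorem lies in (ii) and (iii). Since $R$ is arbitrary, it cannot be differentiated. We therefore keep the law of the output fixed and move the input. Rearranging the input within its domain shows that an affine output stretches all directions equally, much as the stress in a fluid at rest is a pressure. Deforming the domain then shows that $V(p)$ depends only on the entropy of $p$.

\subsection{Approximate recovery}

The conclusion does not depend on asking for exact recovery.

\begin{thm}\label{thm:stable}
Let $R$ be a constraint and $0<\eps\le1$. Suppose that every $p\in\cP$ has $V(p)>0$, an output $f_p$ and a matrix $A_p$ with $\int\norm{\nabla f_p-A_p}^2\nu_p\le\eps^2V(p)$. Then for all $p,p'\in\cP$,
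\[
\Big\Vert\frac{A_p^\top A_p}{V(p)}-\frac Id\Big\Vert\le C_p\,\eps\,,\qquad
\Big|\log\frac{V(p)}{V(p')}+\frac2d\big(h_m(p)-h_m(p')\big)\Big|\le C_{p,p'}\,\eps\,,
\]
where the constants depend on neither $R$ nor $\eps$.
\end{thm}

The outputs are thus nearly similarities, with nearly the scales that an entropy constraint would give them. The proof is in Appendix~\ref{app:stable}.

\subsection{Implications for existing algorithms}

By Theorem~\ref{thm:main}(ii), nothing is gained by asking only for affine recovery. A normalization that always achieves it also preserves distances up to scale. In particular, no constraint that fixes the covariance is free.

The theorem also ties the normalization to the graph. Averaged $r$-balls require Shannon entropy, and $r$-balls with unit weights require a function of $\int q^2$. By (iii), $K$-nearest-neighbor graphs with unit weights cannot be repaired by any normalization. The limit of SNE found by Calder et al.\ (2026) has the same exponent $m=1-2/d$, so it is not free either.

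\section{Analysis for noisy manifolds}\label{sec:noise}

From now on $m=1$. We use the noise model of Goldberg et al.\ (2008),
\[
X=\psi(\theta)+\alpha Z\,,
\]
where $\theta$ takes values in a compact set $\Omega\subset\R^d$, $Z\sim N(0,I_D)$ is independent of $\theta$, and $\alpha>0$ is fixed. We consider weakly differentiable maps $f:\R^D\to\R^d$ for which $f(X)$ and $\nabla f(X)$ are square integrable. The problem is to
\begin{equation}\label{eq:noisy}
\text{minimize}\quad\Phi(f)=\E\norm{\nabla f(X)}^2\quad\text{subject to}\quad h(f(X))\ge0\,.
\end{equation}
It requires no knowledge of $\alpha$. The input is now $D$-dimensional, so the change of variables behind Theorem~\ref{thm:main}(i) is not available.

\subsection{Flat manifolds}

Let $I$ denote mutual information. When $h(f(X))$ is finite, define the \emph{deficit}
\[
\delta(f)=I(\theta;X)+\frac d2\log\frac{2\pi e\alpha^2\Phi(f)}d-h(f(X))\,.
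\]
It is unchanged when $f$ is rescaled, and solving Eq.~\ref{eq:noisy} amounts to minimizing it.

\begin{thm}\label{thm:flat}
For every continuous $\psi$ and every such $f$,
\[
\delta(f)\ge I(\theta;X)-I(\theta;f(X))\ge0\,.
\]
Suppose that $\psi$ is an affine isometry and that $\theta$ is not confined to a hyperplane. Then the solutions of Eq.~\ref{eq:noisy} are exactly the maps of entropy zero that consist of the orthogonal projection onto the plane of $\psi(\Omega)$, followed by a similarity.
\end{thm}

The proof is in Appendix~\ref{app:flat}. In particular, the noisy strip does not collapse at any aspect ratio or any noise level.

\subsection{Curved manifolds}

We say that $\psi$ has \emph{bending constant} $\kappa$ if there is a $C^1$ diffeomorphism $F$ of $\R^D$ with two properties:
\begin{itemize}
\item For $\theta\in\Omega$, we have $F(\psi(\theta))=(\theta,0)$ and $\nabla F(\psi(\theta))$ is orthogonal.
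\item The maps $x\mapsto\nabla F(x)$ and $x\mapsto\nabla F(x)^{-1}$ are bounded and $\kappa$-Lipschitz in the operator norm.
\end{itemize}
Every smooth isometric embedding of a compact convex domain has a finite bending constant, because tubular coordinates near it extend to a diffeomorphism that is linear outside a compact set (Palais, 1960). For a periodically corrugated strip, one $F$ serves all lengths. Let $f_0$ consist of the first $d$ coordinates of $F$, scaled so that $h(f_0(X))=0$.

\begin{thm}\label{thm:curved}
Let $\psi$ have bending constant $\kappa\le1/\alpha$. Let $f$ be a solution of Eq.~\ref{eq:noisy}, or any admissible map with $\Phi(f)\le\Phi(f_0)$, and put $a=(\Phi(f)/d)^{1/2}$. Then
\begin{equation}\label{eq:info}
I(\theta;X)-I(\theta;f(X))\le\delta(f)\le2D^2\kappa^2\alpha^2\,.
\end{equation}
Take any family of disjoint cubes $Q\subset\Omega$ of side $\ell\ge\alpha$, on each of which $\theta$ has a positive density that varies by a factor of at most $b$. There are rigid motions $\iota_Q$ such that
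\begin{equation}\label{eq:patch}
\sum_Q\E\Big[\big|f(X)/a-\iota_Q(\theta)\big|^2\,\mathbf 1_{\theta\in Q}\Big]\le\alpha^2\big(d+Cb\,\kappa^2\ell^2\big)\,,
\end{equation}
where $C$ depends only on $d$ and $D$.

If $\Omega$ is a box with shortest side $\ell\ge\alpha$, and the density condition holds on all of $\Omega$, the same bound holds on $\Omega$ with a single rigid motion. In that case $C$ also depends on the shape of the box.
\end{thm}

The proof is in Appendix~\ref{app:curved}. The term $d\alpha^2$ is the variance of the tangential noise, which the exact projection onto a flat manifold also retains. Neither Eq.~\ref{eq:info} nor Eq.~\ref{eq:patch} involves the size or the aspect ratio of $\Omega$. On an arbitrarily long strip of width $1$, the unit squares are reproduced with mean squared error $O(\alpha^2)$, all at the same scale.

\section{Asymptotics}\label{sec:asym}

Let $(\theta_i,X_i)$, $i=1,\dots,N$, be independent copies of $(\theta,X)$, of which only the $X_i$ are observed. Write $j\sim i$ if $|X_j-X_i|<r$, and let $K_i$ be the number of such $j$. For $Y=(y_1,\dots,y_N)$, let $\hat q_Y$ be the equal mixture of the laws $N(y_i,\eta^2I_d)$. The algorithm minimizes the LEM cost
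\[
\Phi_N(Y)=\frac{D+2}{Nr^2}\sum_{i=1}^N\frac1{K_i}\sum_{j\sim i}|y_i-y_j|^2
\quad\text{subject to}\quad h(\hat q_Y)\ge0,\quad\frac1N\sum_i|y_i|^2\le B\,.
\]
Here $B$ is any constant greater than $\E|f_0(X)|^2$. Its role is to keep outlying points from escaping to infinity.

\begin{thm}\label{thm:sample}
Let $\psi$ have a finite bending constant. Suppose that $r\to0$, $\eta\to0$, $Nr^D/\log N\to\infty$ and $N\eta^d\to\infty$. Then a minimizer exists with probability tending to one. The Prokhorov distance from the empirical law of $(\theta_i,X_i,y_i)$ to the set
\[
\big\{\text{law of }(\theta,X,f(X)):\ h(f(X))\ge0,\ \Phi(f)\le\Phi(f_0)\big\}
\]
tends to zero in probability.
\end{thm}

The proof is in Appendix~\ref{app:sample}. In the flat case of Theorem~\ref{thm:flat}, the output converges to the scaled projection, up to rigid motions. If $\kappa\alpha\le1$, every limit satisfies Theorem~\ref{thm:curved}. The noise level stays fixed throughout, and the neighborhoods become much smaller than it.

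\section{Concluding remarks}\label{sec:conc}

We asked whether LEM and DFM fail because of the covariance constraint or because of normalization as such. For $m\le1-2/d$, every normalization has a price. For larger $m$ the price can be avoided in essentially one way, by normalizing the entropy. With Shannon entropy, the resulting algorithm converges and tolerates noise of fixed variance.

This provides two of the three properties that Goldberg et al.\ (2008) asked for. We do not obtain the third, low computational cost. The entropy constraint is not convex, and our theorems concern its global minimizers. Two further limitations remain. The sample size in Theorem~\ref{thm:sample} depends on the ambient dimension. Also, Theorem~\ref{thm:main} does not cover second-order costs such as that of Hessian Eigenmaps, which vanish on affine maps when there is no noise.

\appendix
\section{Detailed proofs}

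\subsection{A rigidity lemma}

The following is a simple case of Lipschitz--volume rigidity (see Burago and Ivanov, 2010). We write $|E|$ for Lebesgue measure.

\begin{lem}\label{lem:rigid}
Let $U\subset\R^d$ be open and connected. Let $g\in H^1(U;\R^d)$ satisfy $\norm{\nabla g}_{\rm op}\le1$ a.e., and $|g^{-1}(E)|\le|E|$ for all Borel sets $E$. Then $g$ is a rigid motion.
\end{lem}

\begin{proof}
The map $g$ is $1$-Lipschitz on any ball $B(x_0,2r)\subset U$. For $x,x'\in B(x_0,r)$, it sends $B(x,r)\cup B(x',r)$ into $B(g(x),r)\cup B(g(x'),r)$. The second union therefore has at least the volume of the first. This volume is strictly increasing in the distance between the centers on $[0,2r]$, so $|g(x)-g(x')|=|x-x'|$. Thus $g$ is locally a rigid motion, and $U$ is connected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:suff}

Let $f\in H^1$ be such that $q=f_\#p$ has a density, and put $J=|\det\nabla f|$. After a null set is removed from $\Omega$, the area formula
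\[
\int_\Omega\varphi J=\int_{\R^d}\sum_{f(x)=y}\varphi(x)\,dy
\]
holds for all measurable $\varphi\ge0$ (Haj\l asz, 1993). The image of $\{J=0\}$ is null and $q$ has a density, so $J>0$ a.e. Hence $q(y)=\sum_{f(x)=y}p(x)/J(x)$, and $q(f(x))\ge p(x)/J(x)$ a.e.

Let $\mathcal M_t=(\int J^t\nu_p)^{1/t}$, with $\mathcal M_0$ the geometric mean. We have $\int_{q>0}q^m=\int(q\circ f)^{m-1}p$ and $h(q)=-\int p\log(q\circ f)$. This gives the first of the inequalities
\begin{equation}\label{eq:chain}
e^{h_m(q)-h_m(p)}\le\mathcal M_{1-m}\le\mathcal M_{2/d}\le\big(\Phi_p(f)/d\big)^{d/2}\,.
\end{equation}
The second holds because $1-m<2/d$, and the third because $dJ^{2/d}\le\norm{\nabla f}^2$.

Similarities give equality throughout. The outputs are therefore the maps with $h_m(q)=h_0$ for which all three inequalities are equalities. The last two equalities give $\nabla f\in a\,O(d)$ a.e., for a constant $a>0$. The first gives that almost every $y$ has at most one preimage. Lemma~\ref{lem:rigid} then applies to $f/a$. \qed

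\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{app:nec}

\paragraph{Moving the input.}
A \emph{path} is a family $p_t=(T_t)_\#p_0$ in $\cP$, with $t$ in a compact interval, where the diffeomorphisms $T_t:\Omega_0\to\Omega_t$ are smooth in $(t,x)$ and $T_0$ is the identity. Its velocity is $v_t=(\partial_tT_t)\circ T_t^{-1}$.

Any two members of $\cP$ are joined by two consecutive paths. The first is an isotopy along the Minkowski combinations of the two domains, whose boundaries are smooth and positively curved. The second joins two densities $p_0,p_1$ on one domain, as in Moser (1965). Take $p_t=(1-t)p_0+tp_1$ and $v_t=\nabla u/p_t$, where $\Delta u=p_0-p_1$ with Neumann boundary conditions.

Along a path, $\int p_t^m=\int p_0^m(\det\nabla T_t)^{1-m}$ and $h(p_t)=h(p_0)+\int p_0\log\det\nabla T_t$. Therefore
\begin{equation}\label{eq:dh}
\frac d{dt}h_m(p_t)=\int(\dv v_t)\,\nu_{p_t}\,.
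\end{equation}
Let $f$ be an output for $p_s$ and let $S=T_t\circ T_s^{-1}$. The map $f\circ S^{-1}$ sends $p_t$ to $f_\#p_s$, so it has the same value of $R$ as $f$. Its cost is
\[
\frac{\int\norm{\nabla f\,(\nabla S)^{-1}}^2(\det\nabla S)^{1-m}\nu_{p_s}}{\int(\det\nabla S)^{1-m}\nu_{p_s}}\,.
\]
Since $\nabla S=I+(t-s)\nabla v_s+O((t-s)^2)$ uniformly, we obtain
\begin{equation}\label{eq:var}
V(p_t)-V(p_s)\le(t-s)\,\Gamma(f,v_s)+C(t-s)^2\,\Phi_{p_s}(f)\,.
\end{equation}
Here $C$ depends only on the path and on $m$, and, with $\nu=\nu_{p_s}$,
\[
\Gamma(f,v)=-2\int\tr(\nabla f^\top\nabla f\,\nabla v)\,\nu+(1-m)\Cov_\nu\big(\norm{\nabla f}^2,\dv v\big)\,.
\]
If $\nabla f=A$ is constant, then $\Gamma(f,v)=-2\int\tr(A^\top A\,\nabla v)\,\nu$.

\paragraph{The outputs are similarities.}
Fix $p\in\cP$. Call $v=p^{-1}W\nabla\varphi$ a \emph{rearranging field} if $W$ is a constant antisymmetric matrix and $\varphi$ is smooth and vanishes on $\partial\Omega$. Such a field is tangent to $\partial\Omega$ and satisfies $\dv(pv)=0$. Its flow preserves $p$ for positive and negative times. By Eq.~\ref{eq:var}, $\Gamma(f,v)=0$ for every output $f$.

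\begin{lem}\label{lem:scalar}
A symmetric matrix $M$ satisfies $\int\tr(M\nabla v)\,\nu_p=0$ for all rearranging fields $v$ if and only if it is a multiple of $I$.
\end{lem}

\begin{proof}
For $M=I$, use Eq.~\ref{eq:dh}. Conversely, let $n$ be the outer unit normal. Since $\tr(M\nabla v)=\dv(Mv)$, two integrations by parts give
\[
0=\int_\Omega p^m\dv(Mv)=\int_{\partial\Omega}p^{m-1}(\partial_n\varphi)\,n^\top MWn+\int_\Omega\varphi\,w\,,
\]
where $w$ is smooth and does not depend on $\varphi$. Compactly supported $\varphi$ show that $w=0$. Since $\partial_n\varphi$ is arbitrary, $n^\top MWn=0$ on $\partial\Omega$. Every unit vector occurs as a normal, and $Wn$ ranges over $n^\perp$. Hence every unit vector is an eigenvector of $M$.
\end{proof}

Now let $R$ be free. The lemma, with $M=A^\top A$, shows that every output is a similarity.

\paragraph{The value depends only on the entropy.}
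Join two members of $\cP$ of equal entropy by paths. By composing with dilations, we keep the entropy constant along the way. Consider one such path, and let $a_s$ be the scale of an output $f_s$ for $p_s$. Eq.~\ref{eq:dh} gives $\Gamma(f_s,v_s)=0$, so
\begin{equation}\label{eq:quad}
V(p_t)-V(p_s)\le Ca_s^2(t-s)^2\qquad\text{for all }s,t\,.
\end{equation}
Taking $s=0$ shows that $V$ is bounded above on the path.

To bound $a_s$, choose $\lambda$ so large that all the maps $x\mapsto T_s(x/\lambda)$ are $\frac12$-Lipschitz. They send $p^*$, the dilation of $p_0$ by $\lambda$, to $p_s$. Composing them with $f_s$ gives
\[
V(p^*)\le\tfrac14da_s^2+R((f_s)_\#p_s)=V(p_s)-\tfrac34da_s^2\,.
\]
Since $V(p^*)$ is finite, $a_s$ is bounded. Eq.~\ref{eq:quad} now gives $|V(p_t)-V(p_s)|\le C'(t-s)^2$, so $V$ is constant on the path. We conclude that $V(p)=G(h_m(p))$ on $\cP$ for some $G:\R\to\R$.

\paragraph{Proof of (iii).}
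Suppose that $m\le1-2/d$ and that $R$ is free. Let $p$ be uniform on a ball. Let $\chi$ be an inversion about a point outside the ball, followed by a dilation chosen so that $q=\chi_\#p$ has the entropy of $p$. The image of the ball is a ball, so $q\in\cP$.

With $J=|\det\nabla\chi|$, equality of the entropies means $\int J^{1-m}\nu_p=1$. Since $\chi$ is conformal and $2/d\le1-m$, Jensen's inequality gives $\Phi_p(\chi)=d\int J^{2/d}\nu_p\le d$. Let $f$ be an output for $q$, of scale $a$. Then
\[
\Phi_p(f\circ\chi)+R(f_\#q)\le da^2+R(f_\#q)=V(q)=V(p)\,.
\]
So $f\circ\chi$ is an output for $p$ that is not affine, a contradiction.

\paragraph{End of the proof of (ii).}
Set $\rho(-\infty)=\infty$ and
\[
\rho(t)=\sup_{a>0}\,\{G(t-d\log a)-da^2\}\,.
\]
Any $q\in\cP$ is the image, under $x\mapsto ax$, of a member of $\cP$ of entropy $h_m(q)-d\log a$. Hence $G(h_m(q)-d\log a)\le da^2+R(q)$ for all $a$, that is, $R(q)\ge\rho(h_m(q))$. If $q$ is the law of an output of scale $a$, equality holds at that $a$.

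By (iii), $m>1-2/d$, so Eq.~\ref{eq:chain} applies. Given any $f$ with $h_m(f_\#p)>-\infty$, define $a$ by $h_m(f_\#p)=h_m(p)+d\log a$. Then $\Phi_p(f)\ge da^2$, so $\Phi_p(f)+\rho(h_m(f_\#p))\ge G(h_m(p))$. The outputs of $R$ attain this bound, and are thus outputs of $\rho\circ h_m$.

If $R$ is a constraint, dilating $p$ by $\lambda$ divides $V(p)$ by $\lambda^2$. Hence $G(t)=d\,e^{2(h_0-t)/d}$ for some $h_0$. An output of scale $a$ has $da^2=G(h_m(p))$, so its entropy is $h_0$. If $q\in\cP$ is admissible, the identity map gives $V(q)\le d$, so $h_m(q)\ge h_0$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Put $M=A_p^\top A_p/V(p)$. We have $\norm{A_p}\le2V(p)^{1/2}$, and the Cauchy--Schwarz inequality gives $\int\norm{\nabla f_p^\top\nabla f_p-A_p^\top A_p}\,\nu_p\le3\eps V(p)$. Hence $\tr M=1+O(\eps)$ and
\begin{equation}\label{eq:approx}
\Gamma(f_p,v)/V(p)=-2\int\tr(M\nabla v)\,\nu_p+O\big(\eps\sup\norm{\nabla v}\big)\,.
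\end{equation}
By Lemma~\ref{lem:scalar}, there are finitely many rearranging fields $v_j=p^{-1}W_j\nabla\varphi_j$ such that the kernel of $M\mapsto(\int\tr(M\nabla v_j)\nu_p)_j$, on symmetric matrices, is $\R I$. Since $\Gamma(f_p,v_j)=0$, the first claim follows.

Consider a path with $p_s=p$. The fields $p_t^{-1}W_j\nabla(\varphi_j\circ T_s\circ T_t^{-1})$ are rearranging fields for $p_t$ and depend smoothly on $t$. So $C_{p_t}$ can be taken locally bounded in $t$, and hence bounded. By Eq.~\ref{eq:var}, $V(p_t)\le(1+C|t-s|)V(p_s)$ for all $s,t$, so $\log V(p_t)$ is Lipschitz. Wherever it is differentiable, Eqs.~\ref{eq:var}, \ref{eq:approx} and~\ref{eq:dh} give
\[
\frac d{dt}\log V(p_t)=\frac{\Gamma(f_{p_t},v_t)}{V(p_t)}=-\frac2d\,\frac d{dt}h_m(p_t)+O(\eps)\,.
\]
Integrating along the paths from $p$ to $p'$ proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

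Rescale so that $\alpha=1$ and $\Phi(f)=d$. Write $u=\psi(\theta)$ and $u'=\psi(\theta')$. The function $\bar f(u)=\E f(u+Z)$ is smooth on $\R^D$, with gradient $A(u)=\E\nabla f(u+Z)$. Put
\[
g(\theta)=\bar f(u),\qquad\xi_u(z)=f(u+z)-\bar f(u)-A(u)z\,.
\]
Let $\omega(t)=\Pr(|N(0,1)|\le t/2)$. In any dimension, this is the total variation distance between two Gaussian laws with covariance $I$ whose means are at distance $t$.

\begin{lem}\label{lem:deficit}
We have $\delta(f)\ge I(\theta;X)-I(\theta;f(X))$. Moreover, there is a function $k:\Omega\to[0,\infty]$ with $\E k(\theta)=\delta(f)$ such that, for all $\theta,\theta'$,
\begin{gather}
\omega(|u-u'|)\le\omega(|g(\theta)-g(\theta')|)+\sqrt{k(\theta)}+\sqrt{k(\theta')}\,,\label{eq:tv}\\
\norm{A(u)}_{\rm op}\le1+\sqrt{2k(\theta)}\,,\qquad\E\norm{\nabla\xi_u(Z)}^2\le4k(\theta)\,.\label{eq:lin}
\end{gather}
\end{lem}

\begin{proof}
Let $P$ and $\mu$ be the laws of $X$ and $f(X)$, and let $P_\theta$ and $\mu_\theta$ be their laws given $\theta$. Let $\gamma_\theta=N(g(\theta),I_d)$, and let $\mathcal K$ be the Markov kernel that gives the law of $X$ given $f(X)$. Define $k=k_1+k_2+k_3$, where
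\[
k_1=\KL(P_\theta\,\Vert\,\mathcal K\mu_\theta),\quad k_2=\KL(\mu_\theta\,\Vert\,\gamma_\theta),\quad
k_3=\tfrac12\E\norm{\nabla f(u+Z)}^2-\tfrac12\E|f(u+Z)-g(\theta)|^2\,.
\]
Set $k=\infty$ on the null set where the last two expectations are not both finite.

The density of $\mathcal K\mu_\theta$ with respect to $P$ is $(d\mu_\theta/d\mu)\circ f$. Hence $k_1=\KL(P_\theta\Vert P)-\KL(\mu_\theta\Vert\mu)$, and $\E k_1=I(\theta;X)-I(\theta;f(X))$. Both informations are finite because $\psi(\Omega)$ is bounded. Next,
\[
k_2+k_3=-h(\mu_\theta)+\tfrac d2\log2\pi+\tfrac12\E\norm{\nabla f(u+Z)}^2\,,
\]
which has mean $I(\theta;f(X))-h(f(X))+\frac d2\log2\pi e$. Thus $\E k=\delta(f)$.

Expand $f(u+\cdot)$ in Hermite polynomials, and let $c_j$ be the squared norm of its part of degree $j$. Then $2k_3=\sum_{j\ge2}(j-1)c_j\ge0$, which gives the first assertion. Also $\E\norm{\nabla\xi_u}^2=\sum_{j\ge2}jc_j\le4k_3$.

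Let $s_1^2,\dots,s_d^2$ be the eigenvalues of the covariance of $\mu_\theta$. This covariance dominates $A(u)A(u)^\top$. Since Gaussian laws maximize entropy for a given covariance,
\[
2k_2\ge\sum_i(s_i^2-1-2\log s_i)\ge\sum_i(s_i-1)^2\,.
\]
This completes the proof of Eq.~\ref{eq:lin}.

Finally, a Markov kernel does not increase total variation. By Pinsker's inequality, the distance from $P_\theta$ to $\mathcal K\gamma_\theta$ is therefore at most $\sqrt{k_1/2}+\sqrt{k_2/2}\le\sqrt k$. The distance from $\mathcal K\gamma_\theta$ to $\mathcal K\gamma_{\theta'}$ is at most $\omega(|g(\theta)-g(\theta')|)$. The triangle inequality gives Eq.~\ref{eq:tv}.
\end{proof}

In the flat case, take $\psi(\theta)=(\theta,0)$ and let $\Pi$ be the projection onto the first $d$ coordinates. Then $I(\theta;X)=h(\Pi X)-\frac d2\log2\pi e$, so $\delta(\Pi)=0$. The solutions are therefore the maps of entropy zero and deficit zero.

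For such a map, rescaled as above, $k=0$ almost surely. By Eq.~\ref{eq:lin}, $f$ is affine and its gradient satisfies $\norm A_{\rm op}\le1$. By Eq.~\ref{eq:tv}, $|A(u-u')|\ge|u-u'|$ for $\theta,\theta'$ in a set of probability one, so $A^\top A$ fixes these differences. They span $\R^d\times\{0\}$, and $A$ has rank at most $d$. Hence $A$ is $\Pi$ followed by an orthogonal map. \qed

\subsection{Proof of Theorem~\ref{thm:curved}}\label{app:curved}

Measure lengths in units of $\alpha$, so that $\alpha=1$, $\kappa\le1$ and $\ell\ge1$.

\paragraph{Step 1: the deficit.}
Write $F=(F_1,F_2)$ with $F_1\in\R^d$, and let $H=\nabla F(X)$. Subadditivity of entropy and comparison with a standard Gaussian law give
\[
h(F_1(X))\ge h(X)+\E\log|\det H|-\tfrac{D-d}2\log2\pi-\tfrac12\E|F_2(X)|^2\,.
\]
Since $F_2(u)=0$, Taylor's formula gives $|\E F_2(u+Z)|\le\kappa D/2$. The Gaussian Poincar\'e inequality then gives $\E|F_2(X)|^2\le\E\norm{\nabla F_2(X)}^2+\kappa^2D^2/4$. Using $I(\theta;X)=h(X)-\frac D2\log2\pi e$ and $d\log(\Phi/d)\le\Phi-d$, we obtain
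\[
\delta(f_0)=\delta(F_1)\le\E\Big[\tfrac12(\norm H^2-D)-\log|\det H|\Big]+\kappa^2D^2/8\,.
\]
Each singular value $s$ of $H$ lies in $[(1+t)^{-1},1+t]$ with $t=\kappa|Z|$, and there $s^2-1-2\log s\le2t^2$. The expectation is thus at most $\kappa^2D^2$. Since $\delta(f)\le\delta(f_0)$, Eq.~\ref{eq:info} follows.

\paragraph{Step 2: the gradient of $g$ is nearly orthogonal.}
Replace $f$ by $f/a$, take $g$ and $k$ from Lemma~\ref{lem:deficit}, and put $\bar k=k+\kappa^2$. Fix a cube $Q\subset\Omega$ of side $\ell$. Taylor's formula for $F$ gives $|\theta-\theta'|\le|u-u'|+\kappa|u-u'|^2/2$. Since $\omega'$ is bounded below on $[0,2]$, Eq.~\ref{eq:tv} yields
\begin{equation}\label{eq:sep}
\min(|\theta-\theta'|,2)\le|g(\theta)-g(\theta')|+C\bar k(\theta)^{1/2}+C\bar k(\theta')^{1/2}\,.
\end{equation}
On $Q$ we have $\nabla g=A(u)\nabla\psi$, where $\nabla\psi$ has orthonormal columns and is $\kappa$-Lipschitz. With $z=u'-u$,
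\[
A(u')-A(u)=\E\big[\nabla\xi_u(Z)\,e^{z^\top Z-|z|^2/2}\big]\,.
\]
The Cauchy--Schwarz inequality and Eq.~\ref{eq:lin} give
\begin{equation}\label{eq:osc}
\norm{\nabla g(\theta')-\nabla g(\theta)}\le C_t\,\bar k(\theta)^{1/2}\qquad\text{for }\theta,\theta'\in Q,\ |\theta-\theta'|\le t\,.
\end{equation}

The singular values of $\nabla g(\theta)$ are at most $\Lambda=1+\sqrt{2k(\theta)}$. Let $\sigma$ be the smallest, with unit right singular vector $v$. For every $w$,
\[
(\Lambda^2-\sigma^2)(v^\top w)^2\le\Lambda^2|w|^2-|\nabla g(\theta)w|^2\,.
\]
Take $w=\theta'-\theta$ with $\theta'\in Q$ and $|w|\le1$. By Eqs.~\ref{eq:sep} and~\ref{eq:osc},
\[
(\Lambda-\sigma)(v^\top w)^2\le2\big(\Lambda|w|-|\nabla g(\theta)w|\big)\le C\bar k(\theta)^{1/2}+C\bar k(\theta')^{1/2}\,.
\]
Since $\ell\ge1$, the integral of $(v^\top w)^4$ over these $\theta'$ is at least some $c_d>0$. Square the last inequality, and integrate over $\theta'$ and then over $\theta$. With $e=\bar k+\dist^2(\nabla g,O(d))$, this gives
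\begin{equation}\label{eq:Od}
\int_Qe\le C\int_Q\bar k\,.
\end{equation}

\paragraph{Step 3: folds are expensive.}
Eq.~\ref{eq:Od} still allows $g$ to change orientation. We claim that there is $\eps_0>0$, depending only on the dimensions, with the following property. If each of the sets $\{\det\nabla g>0\}$ and $\{\det\nabla g\le0\}$ fills a fraction at least $2^{-d-1}$ of a subcube of $Q$, then the mean of $e$ on that subcube exceeds $\eps_0$.

Suppose not. Then there are maps $g_n$ on cubes of side $\ell_n$ that satisfy Eqs.~\ref{eq:sep} and~\ref{eq:osc} with the same constants, have both fractions at least $2^{-d-1}$, and have mean of $e_n$ at most $\eps_n\to0$.

Assume first that $\ell_n$ is bounded along a subsequence. Apply Eq.~\ref{eq:osc} at a point where $e_n\le\eps_n$. It shows that $\nabla g_n$ is uniformly close to one orthogonal matrix. Its determinant then has one sign, a contradiction.

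Assume now that $\ell_n\to\infty$. The set $U_n=\{\bar k_n\le\eps_n^{1/2}\}$ fills a fraction $1-o(1)$ of the cube. By Eq.~\ref{eq:sep}, the points of $U_n$ that $g_n$ sends into a given ball of diameter $1$ form a set of diameter at most $1+o(1)$. By the isodiametric inequality, this set has at most $1+o(1)$ times the volume of the ball.

Shrink domain and range by $\ell_n$ and subtract the mean, to obtain maps $\tilde g_n$ on the unit cube. A subsequence converges to some $\tilde g$, weakly in $H^1$ and strongly in $L^2$. The unit ball of the operator norm is convex and contains $O(d)$, so $\norm{\nabla\tilde g}_{\rm op}\le1$. Consider the image under $\tilde g_n$ of Lebesgue measure on the rescaled $U_n$, convolved with the uniform law on a ball of diameter $1/\ell_n$. Its density is at most $1+o(1)$, and it converges weakly to the image of Lebesgue measure under $\tilde g$. Hence $|\tilde g^{-1}(E)|\le|E|$ for all Borel sets $E$.

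By Lemma~\ref{lem:rigid}, $\tilde g$ is a rigid motion. Then $\int\norm{\nabla\tilde g_n}^2\to d=\int\norm{\nabla\tilde g}^2$, so the gradients converge strongly. Thus $\det\nabla\tilde g_n$ converges in measure to one of the constants $\pm1$, again a contradiction.

\paragraph{Step 4: rigidity.}
Let $E$ be the smaller of the two orientation sets in $Q$. By the Lebesgue density theorem, almost every point of $E$ lies in a largest dyadic subcube of which $E$ fills more than half. In the parent of that subcube, $E$ fills a fraction in $(2^{-d-1},1/2]$. The maximal cubes among these parents are disjoint and cover $E$ up to a null set. Step~3 therefore gives $|E|\le\eps_0^{-1}\int_Qe$.

After a reflection, $\det\nabla g\ge0$ outside $E$. There the distances from $\nabla g$ to $SO(d)$ and to $O(d)$ agree, and on $E$ they differ by at most $2$. So $\int_Q\dist^2(\nabla g,SO(d))\le C\int_Q\bar k$.

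Theorem~3.1 of Friesecke et al.\ (2002) states that for every $g\in H^1(Q;\R^d)$ there is $O\in SO(d)$ with
\[
\int_Q\norm{\nabla g-O}^2\le C_d\int_Q\dist^2(\nabla g,SO(d))\,.
\]
Together with the Poincar\'e inequality, it gives a rigid motion $\iota_Q$ such that
\begin{equation}\label{eq:cube}
\int_Q|g-\iota_Q|^2\le C\ell^2\int_Q\bar k\,.
\end{equation}
Weighting by the density of $\theta$ and summing over the cubes, we obtain
\[
\sum_Q\E\big[|g(\theta)-\iota_Q(\theta)|^2\mathbf 1_{\theta\in Q}\big]\le Cb\ell^2(\delta(f)+\kappa^2)\le C'b\ell^2\kappa^2\,.
\]
The remainder $f(X)-g(\theta)$ has mean zero given $\theta$. By the Gaussian Poincar\'e inequality, its mean square is at most $\Phi(f)=d$. This proves Eq.~\ref{eq:patch}.

For a box, cover $\Omega$ by cubes of side $\ell$ contained in it, each sharing at least half of its volume with an earlier one. By Eq.~\ref{eq:cube}, the rigid motions of two such cubes are close in $L^2$ on the overlap. Their difference is affine, so they are close on all of $\Omega$, up to a factor that depends only on its shape. Hence Eq.~\ref{eq:cube} holds on $\Omega$ with one rigid motion, and we conclude as before. \qed

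\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

We follow the variational method of Garc\'ia Trillos and Slep\v cev (2018), with the interpolation kernel of Burago et al.\ (2014). It suffices to find, within any subsequence, a further subsequence along which the conclusions hold almost surely.

Let $p$ be the density of $X$, which is positive and continuous. Divide $\R^D$ into cubic cells of side $s$, where $s/r\to0$ and $Ns^D/\log N\to\infty$. By Chernoff's bound and the Borel--Cantelli lemma, almost surely the cell at $x$ contains $(1+o(1))Np(x)s^D$ sample points, uniformly on compact sets. In particular $K_i=(1+o(1))Np(X_i)|B(0,r)|$ there.

\paragraph{Upper bound.}
Let $f=\lambda f_0$, where $\lambda>1$ and $\E|f(X)|^2<B$, and put $y_i=f(X_i)$. The quantity $(D+2)r^{-2}K_i^{-1}\sum_{j\sim i}|y_i-y_j|^2$ is bounded because $f$ is Lipschitz. By the cell counts, it equals $\norm{\nabla f(X_i)}^2+o(1)$ uniformly on compact sets. Hence $\Phi_N(Y)\to\Phi(f)$.

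The density $q$ of $f(X)$ is bounded, because $F$ is bi-Lipschitz and $p$ has Gaussian tails. The integrated variance of $\hat q_Y$ is $O(1/(N\eta^d))$, and its mean tends to $q$ in $L^2$. So $\hat q_Y\to q$ in $L^2$, almost surely along a subsequence. Fatou's lemma, applied to the nonnegative function $t^2-t\log t$, gives
\[
\liminf h(\hat q_Y)\ge h(q)=d\log\lambda>0\,.
\]
The feasible set is thus eventually nonempty. It is compact, so a minimizer exists. A diagonal argument with $\lambda\downarrow1$ shows that the minimizers satisfy $\limsup\Phi_N(Y)\le\Phi(f_0)$.

\paragraph{Lower bound.}
Let $Y$ be a minimizer, and let $u_N(x)$ be the average of the $y_i$ in the cell of $x$, or zero if the cell is empty. Put $r'=r-2\sqrt D\,s$, let $\zeta$ be uniform on $B(0,r')$, and define
\[
\Delta_N(x)=\frac{D+2}{r'^2}\,\E_\zeta|u_N(x+\zeta)-u_N(x)|^2\,.
\]
If $|x-x'|<r'$, all sample points in the cell of $x$ are neighbors of all those in the cell of $x'$. Jensen's inequality and the cell counts therefore give $\int_{\mathcal C}\Delta_N\,p\le(1+o(1))\Phi_N(Y)$ for every compact set $\mathcal C$. They also give $\int_{\mathcal C}|u_N|^2p\le(1+o(1))B$.

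Let $f_N$ be the convolution of $u_N$ with the probability density proportional to $(r'^2-|z|^2)_+$. Then
\[
\nabla f_N(x)=\frac{D+2}{r'^2}\,\E_\zeta\big[(u_N(x+\zeta)-u_N(x))\,\zeta^\top\big]\,.
\]
The coordinates of $\sqrt{D+2}\,\zeta/r'$ are orthonormal, so $\norm{\nabla f_N}^2\le\Delta_N$ by Bessel's inequality. Also $|f_N-u_N|^2\le Cr^2\Delta_N$. By Rellich's theorem, every subsequence has a further subsequence along which $u_N\to f$ in $L^2_{\rm loc}$, where $\Phi(f)\le\Phi(f_0)$ and $\E|f(X)|^2\le B$.

Within a cell, $\sum_i|y_i-u_N(X_i)|^2\le\sum_i|y_i-y_j|^2$ for any $j$. Average this over the $(1+o(1))K_i$ common neighbors $j$ of the points of the cell. We obtain
\[
\frac1N\sum_{X_i\in\mathcal C}|y_i-u_N(X_i)|^2=O(r^2)\,.
\]
Hence the empirical law of $(X_i,y_i)$ converges to the law of $(X,f(X))$. The empirical law of $(\theta_i,X_i)$ converges to that of $(\theta,X)$, so the triples converge to $(\theta,X,f(X))$.

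Finally, $\hat q_Y$ converges weakly to the law of $f(X)$ and has bounded second moments. Let $\mu_0$ be the law with density proportional to $e^{-|y|}$. Then $h(q)=\int|y|\,q-\KL(q\Vert\mu_0)+\text{const}$. The first term converges, and $\KL$ is weakly lower semicontinuous. Therefore $h(f(X))\ge\limsup h(\hat q_Y)\ge0$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Computation}, 15, 2003.

A. Bell and T. Sejnowski. An information-maximization approach to blind separation and blind deconvolution. \emph{Neural Computation}, 7, 1995.

Y. Blau and T. Michaeli. Non-redundant spectral dimensionality reduction. \emph{ECML PKDD}, 2017.

D. Burago and S. Ivanov. Boundary rigidity and filling volume minimality of metrics close to a flat one. \emph{Ann. of Math.}, 171, 2010.

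D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory}, 4, 2014.

J. Calder, Z. Huang, R. Murray and A. Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041, 2026.

M. Carreira-Perpi\~n\'an. The elastic embedding algorithm for dimensionality reduction. \emph{ICML}, 2010.

Y.-C. Chen and M. Meil\u{a}. Selecting the independent coordinates of manifolds with large aspect ratios. arXiv:1907.01651, 2019.

R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.

G. Friesecke, R. James and S. M\"uller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Comm. Pure Appl. Math.}, 55, 2002.

N. Garc\'ia Trillos and D. Slep\v cev. A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.}, 45, 2018.

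S. Gerber, T. Tasdizen and R. Whitaker. Robust non-linear dimensionality reduction using successive 1-dimensional Laplacian eigenmaps. \emph{ICML}, 2007.

Y. Goldberg, A. Zakai, D. Kushnir and Y. Ritov. Manifold learning: the price of normalization. \emph{J. Mach. Learn. Res.}, 9, 2008. arXiv:0806.2646.

P. Haj\l asz. Change of variables formula under minimal assumptions. \emph{Colloq. Math.}, 64, 1993.

G. Hinton and S. Roweis. Stochastic neighbor embedding. \emph{NIPS}, 2002.

K. Kato, J. Zhou, T. Sasaki and A. Nakagawa. Rate-distortion optimization guided autoencoder for isometric embedding in Euclidean latent space. \emph{ICML}, 2020.

D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

M. Meil\u{a} and H. Zhang. Manifold learning: what, how, and why. arXiv:2311.03757, 2023.

J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120, 1965.

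R. Murray and A. Pickarski. Large data limits and scaling laws for tSNE. arXiv:2410.13063, 2024.

R. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.}, 11, 1960.

K. Sun. Intrinsic universal measurements of non-linear embeddings. arXiv:1811.01464, 2018.

D. Ting, L. Huang and M. Jordan. An analysis of the convergence of graph Laplacians. \emph{ICML}, 2010.

D. Ting and M. Jordan. Manifold learning via manifold deflation. arXiv:2007.03315, 2020.

\endgroup
\end{document}
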